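# Efficient Inference from Directional Stability without a Product-Rate Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen et al. (2026) prove that a one-step estimator of a linear functional is asymptotically normal after a directionally stable experiment, provided that the product of the stability error and the regression error is negligible. With $d$ effective parameters, this requires a stability error of order $o(d^{-1/2})$. We remove the product for the plug-in ridge estimator under Gaussian noise. Its mean squared von Mises remainder, averaged over a Gaussian law for the coefficient vector, is at most a sum of stability and penalty terms with absolute constants. Suppose the stability error vanishes at any speed, on the sample and on an independent rerun, and the penalty is negligible for the target. Then the estimator is asymptotically normal, regular and efficient at every coefficient vector outside a set of vanishing Gaussian measure. The dimension is unrestricted and the policy may be unknown. Directional stability is also necessary for attaining the efficiency bound. Without the rate $o(d^{-1/2})$, no estimator can remove the exceptional set in general, even when the policy is known. For $K$-armed LinUCB with horizon $T$, the results cover all $d=o(T)$, and models of arbitrary dimension with decaying coefficients.

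## 1 Introduction

A bandit algorithm selects each covariate after seeing earlier rewards. The design and the noise are therefore dependent, and least squares need not be approximately normal. Lai and Wei (1982) recovered normality when the design matrix is asymptotically deterministic. For a scalar target, Shen et al. (2026) ask only that the estimated Riesz representer be asymptotically deterministic. They call this *directional stability*.

Their main result, Theorem 2, has two further hypotheses that limit its reach.

1. The noise vector must be i.i.d. Gaussian conditionally on the *entire* design. It is then independent of the design, which excludes policies that react to the noise in their rewards.
2. The remainder is bounded by the stability error times the regression error, and this product must be negligible. Even for an i.i.d. isotropic Gaussian design, the two normalized factors have orders $\sqrt{d/T}$ and $\sqrt d$. The condition becomes $d=o(\sqrt T)$.

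**Main message: at typical parameters, stability needs no rate.** We assume only that each noise variable is Gaussian given the past, and we eliminate the regression error from the remainder. There are two costs. The conclusion holds uniformly over a set of parameters whose Gaussian measure tends to one, and stability is also required on an independent rerun of the experiment. We prove that the first cost is unavoidable. The second disappears whenever two runs have comparable design matrices.

**Relation to prior work.** Stability has been verified for LinUCB on the unit ball (Fan et al., 2025), for LinUCB with small gaps in fixed dimension (Liu et al., 2026), and for a regularized EXP4 algorithm (Praharaj and Khamaru, 2025). Li and Simchi-Levi (2026) study efficiency through average propensities. Reweighted estimators avoid stability but use the assignment probabilities (Hadad et al., 2021; Leiner et al., 2026). Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023) show that general adaptive designs impose a dimension-dependent cost on a single coordinate. Our lower bound concerns designs that are stable at every parameter.

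The closest earlier idea is due to Woodroofe (1989), who studied sequentially designed linear models by averaging coverage over a prior and applying Stein's identity. Coad and Woodroofe (1998) obtained related bias formulas by differentiating in the parameter. Du et al. (2025) prove Bernstein–von Mises theorems under adaptive sampling and note that frequentist validity need not follow. Singhvi et al. (2026) use Gaussian posterior identities to compute regret in high dimension.

Correct coverage *on average* over a Gaussian prior holds for every design, and it allows overcoverage and undercoverage to cancel. Our results remove the average and identify the influence function, at no cost in the dimension. One proof uses the vector-field form of the van Trees argument (Gill and Levit, 1995). The other uses conditionally independent replicas, a standard device in Bayesian analysis.

**Application to LinUCB.** We treat $K$ arms with random features and any exploration bonus of order $o(\sqrt T)$. We obtain efficiency at typical parameters for $d=o(T)$, and also in models with $d\gg T$. Shen et al. conjectured that regularization would allow the latter regime. Their Proposition 2 relies on the unit-ball analysis of Fan et al., a different action set from ours, and its hypotheses force $d=o(T^{1/20})$.

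The results are the following.

- **A remainder bound without the dimension.** Theorem 1 is a finite-sample inequality that holds for every policy.
- **Normality without a stability rate.** Theorem 2 is the main result. Proposition 1 selects the penalty from the data, and Proposition 2 treats LinUCB.
- **Efficiency and sharpness.** Theorem 3 characterizes attainment of the efficiency bound. Theorem 4 shows that $o(d^{-1/2})$ is the exact threshold if no exceptional parameters are allowed. Proposition 3 shows that the choice of estimator and the Gaussian noise both matter.

### 1.1 Data and Statistical Models

**Data.** At round $t\le T$, a context $X_t$ is drawn from a fixed law, independently of the past. A policy draws an action $A_t$ from a finite set, using $X_t$ and the history. The outcome is
$$Y_t=\varphi_t^\top\beta+\varepsilon_t,\qquad \varphi_t=\varphi(X_t,A_t)\in\mathbb R^d.$$
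We write $O=(X_t,A_t,Y_t)_{t\le T}$ for the trajectory and $P_\beta$ for its law. Every object, including $d$, the action set and the policy, may depend on $T$.

**Assumption 1.** Given the history and $(X_t,A_t)$, the noise $\varepsilon_t$ is $\mathcal N(0,\sigma^2)$. The context law and the policy do not depend on $\beta$, and $E\max_a|\varphi(X_1,a)|^4<\infty$.

This assumption is in force throughout, except in Proposition 3(b). We rescale so that $\sigma=1$.

**Notation.** Let $|u|$ be the Euclidean norm and $\|u\|_A^2=u^\top Au$. Fix a positive definite penalty matrix $\Gamma$ and put
$$\Lambda=\sum_t\varphi_t\varphi_t^\top,\quad S=\sum_t\varphi_t\varepsilon_t,\quad V=\Lambda+\Gamma,\quad \bar\Lambda=E_\beta\Lambda,\quad \bar V=\bar\Lambda+\Gamma.$$
Let $\pi=\mathcal N(0,\Gamma^{-1})$. Under the joint law $\mathbb P$, with expectation $\mathbb E$, we draw $\beta\sim\pi$ and then two independent trajectories $O,O'$ from $P_\beta$. The rerun $O'$, with design matrix $\Lambda'$, is used only in the analysis.

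**Definition 1 (Typical parameters).** An asymptotic statement holds *for typical $\beta$* if there are sets $B_T$ with $\pi(B_T)\to1$ such that it holds under $P_{\beta_T}$ for every sequence $\beta_T\in B_T$.

A variable $\xi_T$ tends to zero in $\mathbb P$-probability if and only if it does so for typical $\beta$. For the forward implication, put $a_T=\mathbb E(|\xi_T|\wedge1)$ and apply Markov's inequality to $B_T=\{\beta:E_\beta(|\xi_T|\wedge1)\le\sqrt{a_T}\}$. The reverse implication follows by integration.

### 1.2 Sequence of Target Estimands

The target is $\Psi=\nu^\top\beta$ for a given nonzero vector $\nu=\nu_T$. A *direction* is a measurable map $w=w_T(\beta)\in\mathbb R^d$ with
$$\tau^2:=\nu^\top w>0.$$
Thus $w$ is deterministic under each $P_\beta$. It need not be known, or continuous in $\beta$. In the notation of Shen et al., $w=\widetilde\Sigma_T^{-1}\nu/T$ and $\tau=\widetilde\sigma_T/\sqrt T$.

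## 2 Canonical Gradient

When $\nu$ is in the range of $\bar\Lambda$, the canonical gradient of Shen et al. (2026, Theorem 1) is $D^*=\nu^\top\bar\Lambda^\dagger S$. We use its ridge version
$$\bar w^\top S,\qquad \bar w=\bar V^{-1}\nu,$$
which is always defined. Since $\bar V(\bar\Lambda^\dagger\nu-\bar w)=\Gamma\bar\Lambda^\dagger\nu$, the two differ only by a penalty term:
$$E_\beta(D^*-\bar w^\top S)^2\le\|\bar\Lambda^\dagger\nu\|_\Gamma^2.$$

## 3 Directional Stability

The ridge estimate of the Riesz representer is $\widehat\alpha=T\widehat w^\top\varphi$, where $\widehat w=V^{-1}\nu$.

**Definition 2 (Stability errors).** For a direction $w$, the in-sample error, the rerun error and the penalty error are
$$\delta=\frac{\|\widehat w-w\|_V}{\tau},\qquad \delta'=\frac{\|\widehat w-w\|_{\Lambda'}}{\tau},\qquad \rho=\frac{\|w\|_\Gamma}{\tau}.$$
The design is *directionally stable* if $\delta=o_{\mathbb P}(1)$.

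With $\Lambda$ in place of $V$, the quantity $\delta$ is the normalized error $\|\widehat\alpha-\widetilde\alpha_T\|_{L^2(P_T)}/\widetilde\sigma_T$ of Shen et al. The quantity $\delta'$ measures the same error on fresh data, as is customary for nuisance estimates.

**Remark 1.** We have
$$\delta'\le\sqrt\kappa\,\delta,\qquad \kappa:=\|V^{-1/2}\Lambda'V^{-1/2}\|_{\rm op}.$$
The rerun condition is therefore automatic when $\kappa=O_{\mathbb P}(1)$. This holds if, with probability tending to one, $V$ lies between two constant multiples of a matrix depending only on $\beta$ and $T$. No convergence of $V$ is needed.

## 4 Plug-in and One-Step Estimators

The plug-in ridge estimator and its standard error are given by
$$\widehat\beta=V^{-1}\sum_t\varphi_tY_t,\qquad \widehat\Psi=\nu^\top\widehat\beta,\qquad s^2=\nu^\top V^{-1}\nu.$$
Put $G=S-\Gamma\beta=V(\widehat\beta-\beta)$. For every direction $w$,
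$$\widehat\Psi-\Psi-w^\top S=(\widehat w-w)^\top G-w^\top\Gamma\beta.\tag{1}$$
Cauchy–Schwarz gives the product bound
$$|\widehat\Psi-\Psi-w^\top S|\le\tau\delta\,\|\widehat\beta-\beta\|_V+|w^\top\Gamma\beta|.\tag{2}$$
It holds at every $\beta$. Under $\mathbb P$, however, $\|\widehat\beta-\beta\|_V^2$ is $\chi^2_d$, so (2) needs $\delta\sqrt d\to0$.

The one-step estimator with Riesz penalty $c\Gamma$ uses $\widehat w_c=(\Lambda+c\Gamma)^{-1}\nu$:
$$\widehat\Psi_c=\widehat\Psi+\widehat w_c^\top\sum_t\varphi_t(Y_t-\varphi_t^\top\widehat\beta)=\widehat\Psi+\widehat w_c^\top\Gamma\widehat\beta.\tag{3}$$
For invertible $\Lambda$, the choice $c=0$ gives ordinary least squares.

## 5 Asymptotic Analysis

We first replace the product in (2) by a sum.

**Theorem 1 (Dimension-free von Mises expansion).** For every horizon, dimension, penalty and policy,
$$\mathbb E\big(\widehat\Psi-\Psi-\bar w^\top S\big)^2\le 2\,\mathbb E\|\widehat w-\bar w\|_V^2+4\,\mathbb E\|(\Lambda-\bar\Lambda)\bar w\|_{\bar V^{-1}}^2+2\,\mathbb E\|\bar w\|_\Gamma^2.\tag{4}$$
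If $V\preceq\bar\kappa\bar V$ almost surely for a constant $\bar\kappa$, then for every direction $w$ the right side is at most
$$(2+4\bar\kappa)\,\mathbb E[\tau^2\delta^2]+2\,\mathbb E\|\bar w\|_\Gamma^2.$$

The main theorem needs only convergence in probability, and its direction need not be related to $\bar\Lambda$.

**Theorem 2 (Asymptotic normality without a rate).** Suppose that $\delta+\delta'+\rho=o_{\mathbb P}(1)$ for some direction $w$. Then, for typical $\beta$,
$$\widehat\Psi-\Psi=w^\top S+o_{P_\beta}(\tau),\qquad \frac s\tau\xrightarrow{p}1,\qquad \frac{\widehat\Psi-\Psi}{s}\Rightarrow\mathcal N(0,1).\tag{5}$$
If $w$ does not depend on $\beta$, the condition on $\delta'$ can be omitted.

The one-step estimator $\widehat\Psi_c$ has the same expansion if and only if $\widehat w_c^\top\Gamma\widehat\beta=o_{\mathbb P}(\tau)$. For this it suffices that $\sqrt d\,\|\widehat w_c\|_\Gamma=o_{\mathbb P}(\tau)$.

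Both theorems are proved in Appendix A.

*Proof sketch of Theorem 2.* Let $D_1,D_2$ be the normalized remainders in the two runs. Their difference consists of a term that is Gaussian given both trajectories, and two martingales in which the weights of one run multiply the noise of the other. Stability makes all three small, with no dimension factor.

The studentized error of the first run is therefore close to a normal martingale plus $D_2$, and these are independent given $\beta$. Under $\mathbb P$, the studentized error is exactly standard normal. Comparing characteristic functions forces $D_2\to0$.

**Choice of the penalty.** In Theorem 2, the matrix $\Gamma$ defines both the estimator and the meaning of "typical". For isotropic penalties, a single estimator works at an unknown scale. For $\ell>0$, let $\widehat\beta_\ell$ be the ridge estimator with penalty $\ell I$, and put
$$Q(\ell)=\sum_t(Y_t-\varphi_t^\top\widehat\beta_\ell)^2+\ell|\widehat\beta_\ell|^2,\qquad F(\ell)=\frac{T\ell|\widehat\beta_\ell|^2}{Q(\ell)}+\ell\operatorname{tr}(\Lambda+\ell I)^{-1}.$$
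Let $\widehat\lambda$ be the smallest positive solution of $F(\ell)=d$, or $1$ if there is no such solution. This is the usual marginal likelihood equation (MacKay, 1992).

**Proposition 1 (Data-driven penalty).** In the setting of Theorem 2, let $\Gamma=\lambda I$. Suppose that $d\to\infty$, $d=o(T)$ and $\mathbb P(\Lambda\succeq4\lambda I)\to1$. Then (5) remains true with $\widehat\Psi$ and $s^2$ replaced by
$$\nu^\top\widehat\beta_{\widehat\lambda}\qquad\text{and}\qquad T^{-1}Q(\widehat\lambda)\,\nu^\top(\Lambda+\widehat\lambda I)^{-1}\nu.$$

The resulting interval requires no knowledge of $\lambda$, $\sigma$ or the policy.

**Instantiation under LinUCB.** Fix $K$. Let $X_t=(x_{t,1},\dots,x_{t,K})$ and $\varphi(X_t,a)=x_{t,a}$.

**Assumption 2.** The $x_{t,a}$ are i.i.d. copies of a vector $x$. There is a constant $L$, independent of $T$, such that:

- for every unit $u$, $E\exp\{(u^\top x)^2/L^2\}\le2$ and $u^\top x$ has a density bounded by $L$;
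- $\operatorname{Var}f(x)\le L^2$ for every 1-Lipschitz function $f$.

Examples are $\mathcal N(0,I_d)$ and the uniform law on $[-1,1]^d$.

Let $\Lambda_t$ be the design matrix after $t$ rounds. LinUCB with regularizer $\Gamma_0\succ0$ sets $U_t=\Lambda_t+\Gamma_0$ and $\theta_t=U_t^{-1}\sum_{j\le t}\varphi_jY_j$, and plays
$$A_t\in\arg\max_a\big\{x_{t,a}^\top\theta_{t-1}+\gamma_t\|x_{t,a}\|_{U_{t-1}^{-1}}\big\}.$$
Here $\gamma_t\in[0,\bar\gamma]$ is determined by the first $t-1$ rounds. Let $x_t^*$ be the feature vector that maximizes $x_{t,a}^\top\beta$, and put $\Sigma_\beta=E_\beta[x_1^*x_1^{*\top}]$.

**Proposition 2 (LinUCB).** Under Assumption 2, suppose that
$$d_{\rm eff}:=\operatorname{tr}(I+\Gamma_0/T)^{-1}=o(T),\qquad \bar\gamma=o(\sqrt T),\qquad \Gamma_0\preceq L\Gamma,\qquad \operatorname{tr}\Gamma^{-1}\ge1/L.$$
Then $w=(T\Sigma_\beta+\Gamma)^{-1}\nu$ satisfies $\delta=o_{\mathbb P}(1)$, and $\kappa=O_{\mathbb P}(1)$.

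In each of the following cases the conditions on $\Gamma_0$ and $\Gamma$ hold for $L$ large enough. Moreover $\rho\to0$ and $T\tau^2/(\nu^\top\Sigma_\beta^{-1}\nu)\to1$ in $\mathbb P$-probability.

1. $d=o(T)$, $\Gamma_0=I$ and $\Gamma=(d/R^2)I$ for a fixed $R>0$. The targets $\nu_T$ are arbitrary.
2. $d$ is arbitrary, $x\sim\mathcal N(0,I_d)$, $\Gamma^{-1}=\Gamma_0^{-1}=\operatorname{diag}(\mu_1,\dots,\mu_d)$ and $\nu=(\nu_1,\dots,\nu_d)$. Here $(\mu_j)$ is a fixed positive summable sequence, and $(\nu_j)$ is a fixed square-summable sequence with $\nu_1\ne0$.

The proof is in Appendix B. In both cases Theorem 2 gives, for typical $\beta$,
$$\frac{\sqrt T(\widehat\Psi-\Psi)}{(\nu^\top\Sigma_\beta^{-1}\nu)^{1/2}}\Rightarrow\mathcal N(0,1).$$
Case 1 includes the greedy policy. It also includes the usual bonus of order $\sqrt{d\log T}$ when $d\log T=o(T)$. If $d\to\infty$, Proposition 1 applies in case 1, so $R$ need not be known.

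## 6 Efficiency Theory

For a direction $w$, put $u=w/\tau$. The submodel $h\mapsto P_{\beta+hu}$ lies in the semiparametric model of Shen et al. and moves the target by $h\tau$. Following their definition, an estimator $\check\Psi$ is *regular* along it if $(\check\Psi-\nu^\top\beta-h\tau)/\tau$ has a limit law under $P_{\beta+hu}$ that does not depend on $h$.

**Theorem 3 (Stability characterizes efficiency).** Suppose that $\|w\|_\Lambda/\tau\to1$ and $\rho\to0$ in $\mathbb P$-probability.

(a) For typical $\beta$, the limit law of every regular estimator is a convolution of $\mathcal N(0,1)$ with a probability measure.

(b) If some estimator satisfies $(\check\Psi-\Psi)/\tau\Rightarrow\mathcal N(0,1)$ for typical $\beta$, then $\delta=o_{\mathbb P}(1)$.

(c) If $\delta+\delta'=o_{\mathbb P}(1)$, then for typical $\beta$ the estimator $\widehat\Psi$ is regular with limit $\mathcal N(0,1)$.

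In particular, when $\kappa=O_{\mathbb P}(1)$, the bound is attainable at typical parameters if and only if the design is directionally stable.

The hypotheses of Theorem 2 imply those of Theorem 3, by (7) below. Part (a) is a direct application of Hájek's theorem. Unlike the efficiency argument of Shen et al., it uses neither stability around $\bar\Lambda$ nor a diverging variance of the canonical gradient.

The next result shows that "typical" cannot be replaced by "every". Write $\beta=(\psi,\eta)\in\mathbb R\times\mathbb R^k$, let $e_0,\dots,e_k$ be the standard basis, and let $N$ be standard normal.

**Theorem 4 (Exact threshold for uniform efficiency).** Let $k\to\infty$, and let $\epsilon=\epsilon_k\in(0,1]$ tend to zero. Take $\nu=w=e_0$, so that $\tau=1$, and put
$$\Gamma=\operatorname{diag}(\epsilon^2/k,\ kI_k),\qquad \Theta=\{|\psi|\le\sqrt k/\epsilon,\ |\eta|=1\}.$$
There are horizons $T_k$, finite action sets and known policies with the following properties.

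(a) For every $\beta$ and all trajectories, $\delta\le2\epsilon$, $\rho\le\epsilon$ and $\kappa\le20$.

(b) Uniformly on $\Theta$, the error $\widehat\Psi-\Psi$ is a standard normal variable plus $O_{P_\beta}(\epsilon\sqrt k)$.

(c) Uniformly over all estimators $\check\Psi$ and all $z\ge0$,
$$\inf_{\beta\in\Theta}P_\beta(|\check\Psi-\Psi|\le z)\le\tfrac12P(|N|\le z)+\tfrac12P\big(|N+\epsilon\sqrt k/16|\le z\big)+o(1).$$

An estimator with limit $\mathcal N(0,1)$ uniformly on $\Theta$ thus exists if and only if $\epsilon\sqrt k\to0$. The elements of $\Theta$ have the same order of magnitude as draws from $\pi$. Theorem 2 applies to these same designs however slowly $\epsilon$ tends to zero.

**Proposition 3 (The estimator and the noise law matter).** Let $a=a_k\to0$ with $a\sqrt k\to\infty$. Take $\nu=w=e_0$, $\Gamma=\operatorname{diag}(a^2,I_k)$ and $T=4k$. Each of the following occurs for some policy with $\delta+\delta'+\rho=O(a)$ on all trajectories.

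(a) Under Gaussian noise, $|\widehat\Psi_c-\Psi|\to\infty$ in probability for typical $\beta$, for every sequence $c\in[0,1]$. This includes ordinary least squares.

(b) Under i.i.d. noise from any given non-Gaussian law with mean zero and variance one, $|\widehat\Psi-\Psi|\to\infty$ in probability for typical $\beta$.

The proofs for this section are in Appendix C.

## 7 Discussions

The product-rate condition is necessary for guarantees that are uniform in the parameter. At typical parameters it is unnecessary, and beyond its range the one-step correction can destroy the validity of an efficient plug-in estimator.

Three limitations remain. We do not know whether the rerun condition in Theorem 2 can be dropped when $w$ depends on $\beta$ and the two design matrices are not comparable. The typical sets are not explicit, so the theorem does not certify a parameter specified in advance. Finally, Proposition 3(b) concerns the ridge estimator only, and a likelihood-based estimator may work under other noise laws.

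# Appendix

- Appendix A proves Theorems 1 and 2 and Proposition 1.
- Appendix B proves Proposition 2.
- Appendix C proves Theorems 3 and 4 and Proposition 3.
- Appendix D contains two standard lemmas used throughout.

## A Asymptotic analysis of the ridge estimator

### A.1 Proof of Theorem 1

Put $r=\nu-V\bar w=(\bar\Lambda-\Lambda)\bar w$, $v=\nu^\top\bar w$ and $Z=\widehat\Psi-\Psi$. Denote the three expectations on the right of (4) by $A$, $B$ and $C$, in that order.

**Step 1: the derivative of $\bar w$.** Condition on all contexts, and let $m=\sum_t\max_a|\varphi(X_t,a)|^2$. The features are then bounded, so the likelihood can be differentiated under the integral, with score $S$. Thus $E_\beta[\Lambda\mid X_{1:T}]$ is $C^1$ in $\beta$, with derivative $E_\beta[\Lambda\,y^\top S\mid X_{1:T}]$ along $y$.

This derivative has norm at most $m^{3/2}|y|$, which is integrable. Hence $\bar V$ is $C^1$ with bounded derivative. Since $\bar V\succeq\Gamma$, both $\bar w$ and its Jacobian $J$ are bounded for fixed $T$.

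Differentiate $\bar V\bar w=\nu$ and use $E_\beta S=0$:
$$\bar VJ=-E_\beta[V\bar wS^\top]=E_\beta[rS^\top].$$
It follows that
$$\bar V^{1/2}J\bar V^{-1/2}=E_\beta\big[(\bar V^{-1/2}r)(\bar V^{-1/2}S)^\top\big].$$
The vector $\bar V^{-1/2}S$ has second moment matrix at most $I$. Therefore $|E_\beta[\xi\,\bar V^{-1/2}S]|^2\le E_\beta\xi^2$ for every scalar variable $\xi$. Applying this to each row gives
$$\operatorname{tr}(J^2)\le\|\bar V^{1/2}J\bar V^{-1/2}\|_F^2\le E_\beta\|r\|_{\bar V^{-1}}^2.\tag{6}$$

**Step 2: the divergence.** Put $b(\beta)=\bar w^\top\Gamma\beta-\operatorname{div}\bar w$. For a standard Gaussian vector $\xi$ and a bounded $C^1$ field $f$ with bounded derivative, the divergence isometry (Nualart, 2006, Section 1.3) states that
$$E(\xi^\top f-\operatorname{div}f)^2=E|f|^2+E\operatorname{tr}\{(Df)^2\}.$$
Take $\xi=\Gamma^{1/2}\beta$ and $f=\Gamma^{1/2}\bar w$. With (6), this yields
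$$\mathbb Eb^2=C+\mathbb E\operatorname{tr}(J^2)\le B+C.$$

**Step 3: the van Trees score.** Let $H=\bar w^\top S-b=\bar w^\top G+\operatorname{div}\bar w$. Since $E_\beta S=0$ and $\|\bar w\|_{\bar V}^2=v$,
$$\mathbb EH^2=\mathbb E\|\bar w\|_{\bar\Lambda}^2+\mathbb Eb^2=\mathbb Ev+\mathbb E\operatorname{tr}(J^2).$$
By Lemma 1, $G$ is the gradient of the log posterior density. The field $\beta\mapsto(\widehat\Psi-\nu^\top\beta)\bar w(\beta)$ has divergence $Z\operatorname{div}\bar w-v$. Integration by parts under the posterior therefore gives $\mathbb E[ZH]=\mathbb Ev$.

Lemma 1 also gives $\mathbb EZ^2=\mathbb Es^2$. Expanding the square shows that $E_\beta\|\widehat w-\bar w\|_V^2=E_\beta s^2-v$, so $\mathbb EZ^2=A+\mathbb Ev$. Consequently
$$\mathbb E(Z-H)^2=A+\mathbb E\operatorname{tr}(J^2)\le A+B.$$
Since $Z-\bar w^\top S=(Z-H)-b$, its mean square is at most $2(A+B)+2(B+C)$. This is (4).

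For the last assertion, $r=V(\widehat w-\bar w)$ and $V\bar V^{-1}V\preceq\bar\kappa V$ give $B\le\bar\kappa A$. Also $\bar w$ minimizes $y\mapsto E_\beta\|\widehat w-y\|_V^2$, because $E_\beta r=0$. Hence $A\le\mathbb E[\tau^2\delta^2]$. ∎

### A.2 Proof of Theorem 2

Until Step 4, limits of random variables are in $\mathbb P$-probability.

**Step 1: normalization.** We have $|s^2-\tau^2|=|\widehat w^\top V(\widehat w-w)|\le s\tau\delta$ and $\big|\|w\|_V-s\big|\le\tau\delta$. With $u=w/\tau$, the conditions $\delta\to0$ and $\rho\to0$ thus imply
$$s/\tau\to1,\qquad \|u\|_\Lambda\to1.\tag{7}$$
Index the two runs by $i=1,2$, and put
$$W=\Gamma+\Lambda_1+\Lambda_2,\qquad f_i=\widehat w_i/s_i,\qquad \Delta_i=f_i-u.$$
The vector $f_i$ is a function of trajectory $i$ alone. Write $\Delta_i=(\widehat w_i-w)/s_i+(\tau/s_i-1)u$. We know that $\|u\|_W^2\to2$, and $\|\widehat w_i-w\|_W^2/\tau^2$ has the law of $\delta^2+\delta'^2$. Hence
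$$\|\Delta_i\|_W\to0.\tag{8}$$

**Step 2: the two remainders agree.** Define
$$Z_i=\frac{\widehat\Psi^{(i)}-\Psi}{s_i}=f_i^\top(S_i-\Gamma\beta),\qquad N_i=u^\top S_i,\qquad D_i=Z_i-N_i,$$
where $\widehat\Psi^{(i)}$ is the plug-in estimator from run $i$. Direct expansion gives
$$D_1-D_2=(f_1-f_2)^\top(S_1+S_2-\Gamma\beta)-\Delta_1^\top S_2+\Delta_2^\top S_1.\tag{9}$$

Given both trajectories, the first term on the right is centered Gaussian by Lemma 1. Its variance is $\|f_1-f_2\|_W^2=\|\Delta_1-\Delta_2\|_W^2$, which tends to zero by (8).

Given $\beta$ and the first trajectory, $\Delta_1$ is fixed and the second trajectory has law $P_\beta$. Lemma 2 with $c=0$ gives, for each $\theta\in\mathbb R$,
$$\big|\mathbb Ee^{i\theta\Delta_1^\top S_2}-1\big|\le C_\theta\,\mathbb E\big(\|\Delta_1\|_{\Lambda_2}^2\wedge1\big)\to0.$$
So the second term in (9) tends to zero, and by symmetry so does the third. Thus $D_1-D_2\to0$.

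**Step 3: the common remainder vanishes.** By Step 2, $Z_1=N_1+D_2+o_{\mathbb P}(1)$. By Lemma 1, $Z_1$ is exactly standard normal under $\mathbb P$. The variables $N_1$ and $D_2$ are independent given $\beta$. Lemma 2 with $c=1$, together with (7), gives $\mathbb E|E_\beta e^{i\theta N_1}-e^{-\theta^2/2}|\to0$. Therefore
$$e^{-\theta^2/2}=\mathbb E\big[E_\beta e^{i\theta N_1}\,E_\beta e^{i\theta D_2}\big]+o(1)=e^{-\theta^2/2}\,\mathbb Ee^{i\theta D_2}+o(1).$$
Hence $\mathbb Ee^{i\theta D_2}\to1$ for every $\theta$. It follows that $D_2\to0$, and then $D_1\to0$.

**Step 4: conclusion.** By the observation after Definition 1, both $D_1\to0$ and (7) hold for typical $\beta$. Along every sequence in the resulting sets, Lemma 2 gives $u^\top S\Rightarrow\mathcal N(0,1)$. This proves (5).

Suppose instead that $w$ does not depend on $\beta$. The first term on the right of (1) is then $\mathcal N(0,\tau^2\delta^2)$ given the data, and the second is $\mathcal N(0,\tau^2\rho^2)$. Since (7) did not use $\delta'$, (5) follows without it.

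The assertion about $\widehat\Psi_c$ follows from (3) and Cauchy–Schwarz. Indeed, $\widehat\beta=\mathbb E[\beta\mid O]$, so $\mathbb E\|\widehat\beta\|_\Gamma^2\le\mathbb E\|\beta\|_\Gamma^2=d$. ∎

### A.3 Proof of Proposition 1

**Step 1: the equation nearly holds at $\lambda$.** By Lemma 1, and because $\lambda|\beta|^2\sim\chi_d^2$,
$$\lambda|\widehat\beta|^2+\lambda\operatorname{tr}V^{-1}=\mathbb E[\lambda|\beta|^2\mid O]=d+O_{\mathbb P}(\sqrt d).$$
Singhvi et al. (2026) use the same identity. Completing the square gives
$$Q(\lambda)=\sum_t\varepsilon_t^2+\lambda|\beta|^2-\|\widehat\beta-\beta\|_V^2=T+O_{\mathbb P}(\sqrt T),$$
since the three terms have laws $\chi_T^2$, $\chi_d^2$ and $\chi_d^2$. Hence $F(\lambda)=d+O_{\mathbb P}(\sqrt d)$.

**Step 2: monotonicity.** Work on the event $\Lambda\succeq4\lambda I$, and let $\ell\le2\lambda$. For each eigenvalue $a$ of $\Lambda$, the logarithms of $\ell/(a+\ell)^2$ and $\ell/(a+\ell)$ have derivative at least $1/3$ with respect to $\log\ell$. Also $Q'(\ell)=|\widehat\beta_\ell|^2$, so $\ell Q'/Q\le F/T$. Once $24d\le T$, we obtain
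$$\frac{\ell F'(\ell)}{F(\ell)}\ge\frac13-\frac{F(\ell)}T\ge\frac14\qquad\text{whenever }F(\ell)\le2d.$$
Thus $F=d$ has at most one root in $(0,2\lambda]$. If $e:=|\log(F(\lambda)/d)|<\frac14\log2$, there is such a root, and it satisfies $|\log(\widehat\lambda/\lambda)|\le4e$. By Step 1, $\widehat\lambda/\lambda=1+O_{\mathbb P}(d^{-1/2})$.

**Step 3: effect on the target.** The resolvent identity gives
$$|\nu^\top\widehat\beta_{\widehat\lambda}-\widehat\Psi|=|\lambda-\widehat\lambda|\,|\widehat w^\top\widehat\beta_{\widehat\lambda}|\le|1-\widehat\lambda/\lambda|\,\|\widehat w\|_\Gamma\,\|\widehat\beta_{\widehat\lambda}\|_\Gamma.$$
Here $\|\widehat w\|_\Gamma\le\tau(\delta+\rho)$ and $\|\widehat\beta_{\widehat\lambda}\|_\Gamma\le\max(1,\lambda/\widehat\lambda)\|\widehat\beta\|_\Gamma=O_{\mathbb P}(\sqrt d)$. The difference is therefore $o_{\mathbb P}(\tau)$.

Finally, $Q(\widehat\lambda)/Q(\lambda)$ lies between $1$ and $\widehat\lambda/\lambda$, and $\nu^\top(\Lambda+\widehat\lambda I)^{-1}\nu/s^2$ lies between $1$ and $\lambda/\widehat\lambda$. The new standard error is thus $s(1+o_{\mathbb P}(1))$. ∎

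## B Stability under LinUCB sampling

We prove Proposition 2. Put $M=(I+\Gamma_0/T)^{-1}\preceq I$, so that $\operatorname{tr}M=d_{\rm eff}$. Fix $\epsilon\in(0,1)$ and let $n=\lceil\epsilon T\rceil$. Constants $c,C$ depend only on $K$ and $L$, while $c_\epsilon,C_\epsilon$ may also depend on $\epsilon$.

Let $c_0=1/(8KL)$. For unit $u$, Assumption 2 gives $E(u^\top x)^2\le L^2$ and $P(\min_a|u^\top x_{1,a}|\ge c_0)\ge3/4$. Hence $cI\preceq\Sigma_\beta\preceq CI$.

**Step 1: information accumulates under any policy.** We use the small-ball method of Koltchinskii and Mendelson (2015). Let $\chi(y)=\min\{1,(2-|y|/c_0)_+\}$. Then $E\chi(u^\top x)\le1/(2K)$ for unit $u$.

Let $\mathcal U$ be the set of unit vectors with $\|u\|_{\Gamma_0}^2\le T$. They satisfy $\|u\|_{M^{-1}}^2\le2$. Symmetrization and contraction, with independent signs $\zeta_t$, give for each arm $a$
$$E\sup_{u\in\mathcal U}\Big|\frac1n\sum_{t\le n}\chi(u^\top x_{t,a})-E\chi(u^\top x)\Big|\le\frac Cn E\Big\|\sum_{t\le n}\zeta_tx_{t,a}\Big\|_M\le C\sqrt{\frac{d_{\rm eff}}n}\to0.$$
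So with probability tending to one, every $u\in\mathcal U$ has $\min_a|u^\top x_{t,a}|\ge c_0$ in at least $n/4$ of the first $n$ rounds. Unit vectors outside $\mathcal U$ satisfy $\|u\|_{\Gamma_0}^2\ge\frac12T\|u\|_{M^{-1}}^2$. Hence the event
$$\mathcal E=\{U_n\succeq c_\epsilon TM^{-1}\}$$
has probability tending to one. It is determined by the first $n$ rounds.

**Step 2: the algorithm's estimate is consistent.** Let $b=(I-M)\beta$, so that $(TI+\Gamma_0)b=\Gamma_0\beta$. Since $\Gamma^{-1}\preceq L\Gamma_0^{-1}$ and $(I-M)\Gamma_0^{-1}=M/T$, we have $\mathbb E|b|^2\le Ld_{\rm eff}/T$. With $S_t=\sum_{j\le t}\varphi_j\varepsilon_j$,
$$\theta_t-\beta=U_t^{-1}(S_t+\Lambda_tb-Tb)-b.$$
On $\mathcal E$, for $t\ge n$, the inequality $\Lambda_tU_t^{-1}\Lambda_t\preceq\Lambda_t$ yields
$$|\theta_t-\beta|^2\le C_\epsilon\big(T^{-2}\|S_t\|_M^2+T^{-1}\|b\|_{\Lambda_t}^2+|b|^2\big).$$
Bound $\Lambda_t$ by the sum over all arms, which is independent of $\beta$. This gives $\mathbb E\|S_t\|_M^2=\mathbb E\operatorname{tr}(M\Lambda_t)\le CTd_{\rm eff}$ and $\mathbb E\|b\|_{\Lambda_t}^2\le CT\,\mathbb E|b|^2$. Thus
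$$\mathbb E\big[1_{\mathcal E}|\theta_t-\beta|^2\big]\le C_\epsilon d_{\rm eff}/T.$$

**Step 3: few actions are suboptimal.** Let $t>n$. On $\mathcal E$, the bonus is a $C_\epsilon\bar\gamma/\sqrt T$-Lipschitz function of $x_{t,a}$. Its conditional mean $m_t$ given the past is the same for all arms. By Assumption 2 and Step 2, the index of arm $a$ equals $x_{t,a}^\top\beta+m_t+e_{t,a}$, where
$$\mathbb E[1_{\mathcal E}\,e_{t,a}^2]\le C_\epsilon(d_{\rm eff}+\bar\gamma^2)/T.$$
A suboptimal choice requires two mean rewards to be within $2\max_a|e_{t,a}|$ of each other. For $z>0$, the density bound therefore gives
$$\mathbb P(\varphi_t\ne x_t^*)\le\mathbb P(\mathcal E^c)+\frac{C_\epsilon(d_{\rm eff}+\bar\gamma^2)}{Tz^2}+\mathbb E\min\{1,Cz/|\beta|\}.$$
The variables $1/|\beta|$ are tight, because $\mathbb Ee^{-y|\beta|^2}\le(1+2y\operatorname{tr}\Gamma^{-1})^{-1/2}$ for $y>0$. Let $T\to\infty$, then $z\to0$, then $\epsilon\to0$. The set $\mathcal J=\{t:\varphi_t\ne x_t^*\}$ is seen to satisfy $\mathbb E|\mathcal J|=o(T)$.

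**Step 4: the design concentrates.** Let $y_1,\dots,y_m$ be i.i.d. vectors whose unit marginals have bounded sub-Gaussian norm. For $z\ge1$, with probability at least $1-2e^{-z}$,
$$\Big\|M^{1/2}\sum_{i\le m}(y_iy_i^\top-Ey_iy_i^\top)M^{1/2}\Big\|_{\rm op}\le C\big\{\sqrt{m(d_{\rm eff}+z)}+d_{\rm eff}+z\big\}.\tag{10}$$
This is Dirksen (2015, Theorem 5.5) for the ellipsoid $\{M^{1/2}u:|u|\le1\}$. That ellipsoid has radius at most one, and its Talagrand $\gamma_2$ functional is $O(\sqrt{d_{\rm eff}})$.

Given $\beta$, the $x_t^*$ are i.i.d. and sub-Gaussian, since $|u^\top x_t^*|\le\max_a|u^\top x_{t,a}|$. By (10), the matrix $\Lambda^*=\sum_tx_t^*x_t^{*\top}$ satisfies
$$\|M^{1/2}(\Lambda^*-T\Sigma_\beta)M^{1/2}\|_{\rm op}=o_{\mathbb P}(T).$$
Next apply (10) to each arm and each set $\mathcal I$ of $n$ rounds, with $z=2n\log(eT/n)$. By a union bound, with probability tending to one,
$$\max_{|\mathcal I|\le n}\Big\|M^{1/2}\sum_{t\in\mathcal I}\sum_ax_{t,a}x_{t,a}^\top M^{1/2}\Big\|_{\rm op}\le C\{d_{\rm eff}+\epsilon T\log(e/\epsilon)\}.$$
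Both $\Lambda-\Lambda^*$ and its negative are dominated by $\sum_{t\in\mathcal J}\sum_ax_{t,a}x_{t,a}^\top$. Since $\epsilon$ is arbitrary, Step 3 yields
$$\|M^{1/2}(\Lambda/T-\Sigma_\beta)M^{1/2}\|_{\rm op}=o_{\mathbb P}(1).\tag{11}$$

Put $\widetilde V=T\Sigma_\beta+\Gamma\succeq cTM^{-1}$. By (11), $\omega:=\|\widetilde V^{-1/2}V\widetilde V^{-1/2}-I\|_{\rm op}\to0$ in probability, and likewise for the rerun. Hence $\kappa=O_{\mathbb P}(1)$, and on $\{\omega<1\}$,
$$\delta=\frac{\|(\widetilde V-V)w\|_{V^{-1}}}{\|w\|_{\widetilde V}}\le\frac{\omega}{\sqrt{1-\omega}}\to0.$$

**Step 5: the penalty.** Let $w_*=\Sigma_\beta^{-1}\nu/T$ and $\tau_*^2=\nu^\top w_*$. Completing the square gives
$$\tau_*^2-\tau^2=\min_y\big\{\|y-w_*\|_{T\Sigma_\beta}^2+\|y\|_\Gamma^2\big\}\ge\|w\|_\Gamma^2,$$
with the minimum attained at $y=w$. It suffices to show that the minimum is $o_{\mathbb P}(\tau_*^2)$.

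In case 1, $d_{\rm eff}\le d$, $\Gamma_0\preceq R^2\Gamma$ and $\operatorname{tr}\Gamma^{-1}=R^2$. The choice $y=w_*$ bounds the minimum by $Cd\tau_*^2/(R^2T)$. Moreover, (11) gives $\mathbb P(\Lambda\succeq4\Gamma)\to1$, as needed for Proposition 1.

In case 2, $\operatorname{tr}\Gamma^{-1}\ge\mu_1$, and $d_{\rm eff}/T\le\sum_j\mu_j/(1+T\mu_j)\to0$ by dominated convergence. Let $m_K$ be the second moment of the maximum of $K$ independent standard normals. Then $\Sigma_\beta=I+(m_K-1)\beta\beta^\top/|\beta|^2$, so
$$Tw_*=\nu+(m_K^{-1}-1)(\nu^\top\beta)\beta/|\beta|^2.$$
Let $y$ keep only the first $m$ coordinates of $w_*$. With a constant $C_\nu$ that also depends on $\sum_j\nu_j^2$,
$$T(\tau_*^2-\tau^2)\le C_\nu\Big\{\sum_{j>m}\nu_j^2+|\beta|^{-2}\sum_{j>m}\beta_j^2+T^{-1}\max_{j\le m}\mu_j^{-1}\Big\}.$$
The right side tends to zero in probability as $T\to\infty$ and then $m\to\infty$. Since $T\tau_*^2\ge c\nu_1^2$, the claim follows. ∎

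## C Efficiency theory

### C.1 Proof of Theorem 3

**Parts (a) and (c).** The log likelihood ratio is exactly
$$\log\frac{dP_{\beta+hu}}{dP_\beta}=h\,u^\top S-\frac{h^2}2\|u\|_\Lambda^2.$$
By Lemma 2, for typical $\beta$ the submodel is locally asymptotically normal with unit information. The normalized target has derivative one in $h$. Part (a) is then the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2).

For (c), Theorem 2 and Le Cam's third lemma give $(\widehat\Psi-\nu^\top\beta)/\tau\Rightarrow\mathcal N(h,1)$ under $P_{\beta+hu}$. This is regularity with the stated limit.

**Part (b).** Put $q=s/\tau$. Expanding the square gives
$$\delta^2=q^2-2+\|w\|_V^2/\tau^2=q^2-1+o_{\mathbb P}(1).\tag{12}$$
In particular, $q\ge1-o_{\mathbb P}(1)$.

Let $\xi=|\check\Psi-\Psi|/\tau$, which converges in law to $|N|$ under $\mathbb P$, and let $\ell(y)=1-e^{-y^2}$. Given the data, $(\check\Psi-\Psi)/s$ is a shifted standard normal by Lemma 1. Shifting can only increase the expectation of $\ell$, so
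$$\mathbb E\ell(\xi/q)\ge E\ell(N)=\lim\mathbb E\ell(\xi).$$
Replacing $q$ by $q\vee1$ changes the left side by $o(1)$. Hence
$$\limsup\mathbb E\big[\ell(\xi)-\ell(\xi/(q\vee1))\big]\le0.$$
The integrand is nonnegative. For each $m>1$ and $\epsilon>0$, it is bounded away from zero on $\{1/m\le\xi\le m,\ q\ge1+\epsilon\}$. Letting $m\to\infty$ after $T\to\infty$ shows that $\mathbb P(q\ge1+\epsilon)\to0$. Now (12) gives $\delta\to0$. ∎

### C.2 Proof of Theorem 4

The policy tries to identify $\eta$ within a finite code and stops when its best guess has posterior probability about one half. The stopping rule and the two decoding estimates are standard in variable-length coding; see Polyanskiy et al. (2011).

**Step 1: the first stage.** Greedy packing of $\{\pm k^{-1/2}\}^k$ and Hoeffding's inequality give a set $\mathcal C$ of unit vectors with
$$e^{k/8}\le|\mathcal C|\le2^k,\qquad c^\top c'\le\tfrac12\quad(c\ne c').$$
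To define the policy, take $\eta$ uniform on $\mathcal C$. Let $R_n=n\eta+B_n$ for $n\ge0$, where $B$ is an independent standard Brownian motion in $\mathbb R^k$. The posterior weights are $p_n(c)\propto e^{c^\top R_n}$. Put $m_n=\max_cp_n(c)$.

First take $n=k/16$. The expectation $Em_n$ is the success probability of the maximum posterior decoder. The log likelihood ratio of the true codeword against zero drift is $\mathcal N(n/2,n)$. Split according to whether it exceeds $n$, and change measure on the complement. This gives
$$Em_n\le P\{\mathcal N(n/2,n)>n\}+e^n/|\mathcal C|\to0.$$

Next take $n=8k$. Since $|c-\eta|^2\ge1$ for $c\ne\eta$,
$$E\sqrt{1/p_n(\eta)-1}\le E\sum_{c\ne\eta}e^{(c-\eta)^\top R_n/2}\le2^ke^{-n/8}\to0.$$
Thus $m_{k/16}\to0$ and $m_{8k}\to1$ in probability.

The path $n\mapsto m_n$ is continuous. Choose $h=h_k>0$ with $k/(16h)$ an integer, and so small that with probability at least $1-1/k$ the path varies by at most $1/k$ on every subinterval of $[0,8k]$ of length $h$.

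A *sweep* plays the features $\sqrt h\,e_1,\dots,\sqrt h\,e_k$. Its outcomes, multiplied by $\sqrt h$, form an increment of $R$ over time $h$. Run sweeps until the first multiple $n_*\ge k/16$ of $h$ with $m_{n_*}\ge1/2$, stopping at $8k$ at the latest. Let $v$ maximize $p_{n_*}$, with ties broken by a fixed rule. The preceding facts give
$$p_{n_*}(v)\to\tfrac12\quad\text{in probability when $\eta$ is uniform on $\mathcal C$}.\tag{13}$$

**Step 2: the second stage.** Play the zero feature until the last round $T_k=8k^2/h+1$. Then play $(1,av)$ with $a=\epsilon\sqrt k/4$. The final outcome is
$$Y=\psi+av^\top\eta+\xi,\qquad \xi\sim\mathcal N(0,1).$$
This policy is a function of the observations alone, and it has finitely many actions. Its design matrix is
$$\Lambda=\begin{pmatrix}1&av^\top\\ av&n_*I+a^2vv^\top\end{pmatrix}.\tag{14}$$

**Step 3: parts (a) and (b).** We have $s^2\le(\Lambda^{-1})_{00}=1+a^2/n_*\le1+\epsilon^2$. Hence $\delta^2=s^2-2+V_{00}\le2\epsilon^2$, and $\rho^2=\epsilon^2/k$. For $y=(y_0,y_1)\in\mathbb R\times\mathbb R^k$,
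$$\|y\|_V^2=(y_0+av^\top y_1)^2+\epsilon^2y_0^2/k+(n_*+k)|y_1|^2.$$
With $V_0=\operatorname{diag}(1,kI)$, this gives $\frac12V_0\preceq V\preceq10V_0$. So $\kappa\le20$, which proves (a).

On $\Theta$ we have $\|\beta\|_\Gamma^2\le k+1$ and $|w^\top\Gamma\beta|\le\epsilon/\sqrt k$. Also
$$E_\beta\|\widehat\beta-\beta\|_V^2\le4\operatorname{tr}(V_0^{-1}\bar\Lambda)+2\|\beta\|_\Gamma^2\le42(k+1).$$
Since $w^\top S=\xi$, part (b) follows from (2).

**Step 4: part (c).** Let $\eta$ be uniform on $\mathcal C$. Independently, let $\psi$ be uniform on $[-\ell,\ell]$ with $\ell=\sqrt k/\epsilon$. This prior is supported on $\Theta$.

Put $\zeta=av^\top\eta+\xi$, so that $Y=\psi+\zeta$. The error of any estimator is $\zeta-y$, where $y=Y-\check\Psi$ is a function of the data.

Replace $Y$ by a uniform variable on $[-\ell,\ell]$ that is independent of $\eta$, $\xi$ and the earlier data. Their joint law changes in total variation by at most $E|\zeta|/(2\ell)\le(a+1)/(2\ell)\to0$. After the replacement, given the data, $\eta$ has law $p_{n_*}$ and $\xi$ is an independent standard normal.

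There are two cases.

- If $y<3a/4$, then $|av^\top\eta-y|\ge a/4$ on the event $\eta=v$.
- If $y\ge3a/4$, the same inequality holds on the event $\eta\ne v$.

By (13), each event has conditional probability $\frac12+o_P(1)$. The function $b\mapsto P(|N+b|\le z)$ is nonincreasing in $|b|$. Hence the prior probability that $|\check\Psi-\Psi|\le z$ is at most
$$\tfrac12P(|N|\le z)+\tfrac12P(|N+a/4|\le z)+o(1).$$
The error term depends on neither $z$ nor the estimator. Since $a/4=\epsilon\sqrt k/16$, part (c) follows. ∎

### C.3 Proof of Proposition 3

Play each of $e_1,\dots,e_k$ three times. Set $v_j=\phi(Y_{j1},Y_{j2},Y_{j3})/\sqrt k$ for a rule $\phi$ with values $\pm1$, chosen below. Then play $(1,av)/\sqrt k$ for $k$ rounds.

The design matrix is (14) with $n_*=3$. Thus $\|V-\operatorname{diag}(1,4I)\|_{\rm op}=O(a)$, which gives $\delta+\delta'+\rho=O(a)$. Solving a two-by-two system shows that, uniformly in $c\in[0,1]$,
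$$\widehat w_c=(p_c,-q_cv),\qquad p_c=1+O(a^2),\qquad q_c=\frac{a}{3+c}\{1+O(a^2)\}.$$

**Part (a).** Let $\phi$ be the sign of the sum of its arguments. Then $m:=\mathbb E[\eta_1\phi(Y_{11},Y_{12},Y_{13})]>0$. By the law of large numbers, $v^\top\eta=\sqrt k\{m+o_{\mathbb P}(1)\}$.

By Lemma 1, given the data, $\widehat w_c^\top\Gamma(\widehat\beta-\beta)$ is centered with variance at most $\|\widehat w_c\|_\Gamma^2=O(a^2)$. Since $a^2\psi\sim\mathcal N(0,a^2)$, equation (3) gives
$$\widehat\Psi_c-\widehat\Psi=a^2p_c\psi-q_cv^\top\eta+o_{\mathbb P}(1)\to-\infty.$$
By Theorem 2, $\widehat\Psi-\Psi=O_{\mathbb P}(1)$, which proves (a).

**Part (b).** Kagan, Linnik and Rao (1965) proved that three i.i.d. centered variables satisfy
$$E[\varepsilon_1+\varepsilon_2+\varepsilon_3\mid\varepsilon_2-\varepsilon_1,\ \varepsilon_3-\varepsilon_1]=0\quad\text{almost surely}$$
only if they are Gaussian. Let $\phi$ be the sign of this conditional expectation, with the sign of zero taken to be one. It is observable, because differences of repeated outcomes equal differences of their noises.

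Put $\zeta_j=\varepsilon_{j1}+\varepsilon_{j2}+\varepsilon_{j3}$. Then $m:=E[\zeta_1\phi]>0$, while $E[\eta_1\phi]=0$ by independence. Let $\xi$ be the sum of the last $k$ noises divided by $\sqrt k$. By the law of large numbers,
$$\widehat\Psi-\Psi=(p_1-aq_1)\xi-a^2p_1\psi-q_1v^\top(\zeta-\eta)=O_{\mathbb P}(1)-\{m/4+o_{\mathbb P}(1)\}\,a\sqrt k.$$
This tends to $-\infty$ in probability. ∎

## D Auxiliary results

**Lemma 1 (Gaussian posterior).** Under $\mathbb P$,
$$\beta\mid O\sim\mathcal N(\widehat\beta,V^{-1}),\qquad S_1+S_2-\Gamma\beta\mid(O,O')\sim\mathcal N(0,\Gamma+\Lambda_1+\Lambda_2).$$

*Proof.* The context and policy factors do not depend on $\beta$. The likelihood of run $i$ is thus proportional to $\exp(\beta^\top b_i-\frac12\|\beta\|_{\Lambda_i}^2)$, where $b_i=\sum_t\varphi_tY_t$ is computed on that run. Completing the square gives the first claim.

Given both runs, $\beta$ is $\mathcal N(W^{-1}(b_1+b_2),W^{-1})$ with $W=\Gamma+\Lambda_1+\Lambda_2$. The second claim follows from $S_1+S_2-\Gamma\beta=b_1+b_2-W\beta$. ∎

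**Lemma 2 (Gaussian martingales).** For fixed $\beta,y\in\mathbb R^d$, $c\in\{0,1\}$ and $\theta\in\mathbb R$,
$$\big|E_\beta e^{i\theta y^\top S}-e^{-c\theta^2/2}\big|\le C_\theta\,E_\beta\Big[\big|\|y\|_\Lambda^2-c\big|\wedge1\Big],$$
where $C_\theta$ depends only on $\theta$.

*Proof.* Let $a_t=y^\top\varphi_t\,1\{\|y\|_{\Lambda_t}^2\le c+1\}$, $\xi=\sum_ta_t\varepsilon_t$ and $q=\sum_ta_t^2\le c+1$. Each $a_t$ is known before $\varepsilon_t$ is drawn. Successive conditioning gives $E_\beta e^{i\theta\xi+\theta^2q/2}=1$. Therefore
$$|E_\beta e^{i\theta\xi}-e^{-c\theta^2/2}|\le E_\beta|1-e^{\theta^2(q-c)/2}|\le C_\theta E_\beta|q-c|.$$
Both $|q-c|$ and $1\{\xi\ne y^\top S\}$ are at most $\big|\|y\|_\Lambda^2-c\big|\wedge1$. The claim follows after increasing $C_\theta$ by two. ∎
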